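\documentclass[11pt]{scrartcl}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\up}{\mathsf{update}}
\newcommand{\learn}{\mathsf{learn}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Zed}{\mathbb{Z}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Convergence rates of random search to fixed size approximations
of smooth Pareto fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast an archive of $k$ solutions can converge to
a smooth Pareto front in $m$ objectives under pure random search. The
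sampled objective vectors have a density bounded from above and below.
The archiver sees only these vectors, and besides the archive it has an
iteration counter and finitely many bits. Suppose that, with
probability one, the archive must converge to at least $K$ points of
the front, with all its members within distance $O(t^{-1+\gamma})$ of
the front at time $t$. We show that the infimum of the attainable
$\gamma$ is
\[
\min\bigl\{(k/K)^{-1/(m-1)},\ (k-K+\sqrt{k})^{-1/m}\bigr\}
\]
up to a factor depending only on $m$. In particular, this loss in the
exponent is of order $k^{-1/m}$ if the limit is to be an $\e$-Pareto set
with $\e$ of the best possible order, and of order $k^{-1/(2m)}$ if it
is to have $k$ distinct points. The lower bound holds for randomized
archivers and already for polynomial objective functions. The matching
archivers are deterministic.
\end{abstract}

\section{Introduction}

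Let $f:\X\to\Real^m$ be a vector of $m\ge2$ objective functions that are
to be maximized over a search space $\X$, and let $\Y=f(\X)$ be the
objective space. A vector $y$ \emph{dominates} $y'\ne y$ if $y\ge y'$
componentwise. The vectors that are not dominated within $\Y$ form the
\emph{Pareto front} $\Y^*$. A subset of $\Y^*$ is an \emph{$\e$-Pareto
set} if for every $y'\in\Y$ it contains some $y$ with $y_i+\e\ge y'_i$
for all $i$.

For finite $\X$, Laumanns \cite{L07} proved that random search with an
archive of $k$ solutions can be made to converge with probability one
to an $\e$-Pareto set, where $\e$ is the cell size of the finest grid,
in a given family, on which $k$ solutions suffice. He asked for an
extension to continuous search spaces. There the front is typically
never hit, so the archive has to be renewed forever, and the question
becomes how quickly it can approach the front. We study this on a class
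of well-behaved problems.

Throughout, $d=m-1$, $Q=[0,1]^d$ and $H=m+2$. Objective vectors are
written as $y=(u,z)\in\Real^d\times\Real$, and $y$ is said to lie
\emph{over} $B\subseteq Q$ if $u\in B$.

\begin{definition}[regular problem]
A function $F\in C^\infty(Q)$ is admissible if $1\le F\le H$ and all its
first partial derivatives take values in $[-2,-1/2]$. A problem is
regular if
\[
\Y=\{(u,z)\mid u\in Q,\ 0\le z\le F(u)\}
\]
for an admissible $F$, and the objective vector of a random search
point has a density on $\Y$ that lies between two positive constants.
\end{definition}

The front of a regular problem is the graph of $F$. We call $F(u)-z$
the \emph{gap} of $(u,z)$. Up to a factor depending on $m$, this is the
distance from the front. Every admissible $F$ arises from a
\emph{standard problem}, in which $\X=Q\times[0,1]$ is sampled uniformly
and $f(u,v)=(u,vF(u))$. Its density is $1/F(u)\in[1/H,1]$.

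\begin{definition}[archiver]
A state $S$ of an archiver of size $k$ consists of an array $\A$ of $k$
slots, each empty or holding a vector of $\Real^m$, and of a control
value from a fixed finite set. The archiver is a Borel measurable,
possibly randomized rule $\up(t,S,y)$ that returns a new state, each
entry of which is an entry of $\A$ or is $y$.
\end{definition}

The rule is used as in Algorithm~\ref{RS}. It need not be efficient or
respect dominance. The sample $y_t$ is \emph{accepted} if it occurs in
the array $\A_t$ of $S_t$. The largest gap of an entry of $\A_t$ is
denoted by $\Delta_t$.

\begin{algorithm}[t]
\caption{Random search with an archiver}
\label{RS}
\begin{algorithmic}[1]
\STATE $S_0\leftarrow$ the empty array with a fixed control value
\FOR{$t=1,2,\ldots$}
\STATE Sample $x_t\in\X$ independently of the past and set $y_t\leftarrow f(x_t)$
\STATE $S_t\leftarrow\up(t,S_{t-1},y_t)$
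\ENDFOR
\end{algorithmic}
\end{algorithm}

The smallest gap among $t$ samples is typically of order $1/t$. We
measure how far an archiver must fall short of this rate.

\begin{definition}[loss]
For integers $1\le K\le k$, the loss $\gamma^*(k,K)$ is the infimum of
all $\gamma$ for which some archiver of size $k$ has the following
property. On every regular problem, with probability one, the set of
entries of $\A_t$ converges in the Hausdorff metric to a set of at least
$K$ points of $\Y^*$, and $\Delta_t=O(t^{-1+\gamma})$. The implied
constant may depend on the problem and on the run.
\end{definition}

We will show that, for fixed $m$, the loss is of order $1/\Phi$, where
\begin{equation}
\label{phi}
\Phi=\max\bigl\{(k/K)^{1/d},\ (k-K+\sqrt k)^{1/m}\bigr\}.
\end{equation}

\section{Related work and previous results}

Convergence of bounded archives to Pareto optimal solutions, without a
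bound on $\e$, goes back to \cite{H99,RA00}. Archivers that guarantee a
prescribed $\e$, and whose size then depends on the problem, were given
in \cite{LTDZ02} and carried over to continuous problems in
\cite{SLCDT08}. The multilevel grid of \cite{L07} combines a prescribed
size with a quality guarantee. Its journal version \cite{LZ11} adds a
second scheme that keeps further data and reaches the smallest possible
$\e$. These results describe the limit and not the speed of approach.
The limit properties of many archivers are compared in
\cite{LKL11,LLY23}, and the survey \cite{LLY23} asks for bounds on the
number of steps needed. The impossibility results of \cite{BF14}
concern the attainable hypervolume. Running times on particular
discrete benchmarks, including some for the multilevel grid, are proved
in \cite{O25}.

A simple baseline is given by rules that, from some time on, accept
only samples dominating an entry. A grid archiver behaves in this way
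once its occupied boxes have settled. The part of $\Y$ that dominates a
vector of gap $g$ has volume at most $2^dg^m$. If such a rule had
$\Delta_t=O(t^{-\alpha})$ with $\alpha>1/m$, its conditional acceptance
probabilities would be summable, so it would eventually stop accepting
and $\Delta_t$ could not tend to zero. Its exponent is therefore at most
$1/m$, however large $k$ is.

Some of our tools come from other areas. Local polynomial approximation
is standard in the estimation of support boundaries when all samples
are kept \cite{KT93,HPS98}. Trade-offs between memory and the number of
samples are known for parity learning \cite{R16} and for nonparametric
estimation \cite{QL22}. The closest model is that of Immorlica, Lucier,
Mobius and Siderius \cite{ILMS24}, where an algorithm for mean
estimation or regression may retain nothing but recent data points.
They show that the choice of these points can encode a computation, and
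they obtain a lower bound by counting subsets of samples, as in sample
compression \cite{LW86}. We use both ideas. The difference here is that
every retained point must itself be nearly optimal, so that knowledge
of the front is needed even to write to the memory.

In this paper we bound the rate of every archiver in the sense defined
above, and thus of every continuous version of \cite{L07} within this
model. We also show that the bound on the loss has the right order, so
that the best exponent tends to one as $k$ grows. We are not aware of
an earlier result of either kind.

The following informal count explains (\ref{phi}). To recognize samples
of gap $t^{-1+\gamma}$ often enough near a limit point, an archiver
needs a local description of $F$ with about $\gamma^{-d}\log t$ bits. An
entry provides about $\log t$ bits on the front at its own position,
which leads to $k/K\approx\gamma^{-d}$. Having been chosen among about
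$t^\gamma$ candidates, it can also carry $\gamma\log t$ arbitrary bits.
One description thus fills $\gamma^{-m}$ slots. If these are spare slots
at a common limit point, a single further description allows all of
them to be rewritten, which leads to $k-K\approx\gamma^{-m}$. Otherwise
each of them needs its own description, which leads to
$k\approx\gamma^{-2m}$.

\section{Lower bound analysis}
\label{sec:lower}

Fix $k$, $K$ and an archiver of size $k$. In this section we put
\begin{gather*}
D=\lceil13\Phi\rceil,\qquad n=D^d,\qquad \gamma=\frac1{15D},\qquad
h_t=t^{-1+\gamma},\\
\sigma=k-K,\qquad q=\min\{K,\lceil\sqrt k\rceil\},\qquad
n_1=\sigma+q,\qquad n_2=k+qn_1 .
\end{gather*}
The sample $y_t$ is called \emph{close} if its gap is at most $h_t$.

The plan is as follows. An archiver that accepts only close samples
must be in a state that predicts $F$ well whenever it accepts. We
follow the first $q$ limit points to be renewed after a given time and
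show that, for a random $F$, the available samples cannot be assembled
into states that make all $q$ predictions. The count will rest on the
inequality
\begin{equation}
\label{count}
4(q+n_1+\gamma n_2)<qn .
\end{equation}
To verify it, write its left side as
$4q\bigl(2+\sigma/q+\gamma(k/q+\sigma+q)\bigr)$. If
$q=\lceil\sqrt k\rceil$, then
$\sigma/q\le\sqrt\sigma\le\Phi^{m/2}\le\Phi^d$ and
$k/q+\sigma+q\le\sigma+3\sqrt k\le3\Phi^m$. Otherwise $q=K<\sqrt k$, so
$\sigma/q\le k/K\le\Phi^d$ and $k/q+\sigma+q\le2k\le2\Phi^m$. As
$\Phi\ge1$ and $\gamma\le1/(195\Phi)$, the left side is at most
$4q(3+1/65)\Phi^d<13q\Phi^d\le qn$.

\begin{definition}[tuned state]
Let $p_{t,S}(y)$ be the probability that $y$ is an entry of
$\up(t,S,y)$, and let
\begin{align*}
\mu_{t,S}(u,z)&=\int_0^z p_{t,S}(u,\zeta)\,d\zeta,\\
G_{t,S}&=\{(u,z)\in Q\times[1,H]\mid
\mu_{t,S}(u,z)>2\mu_{t,S}(u,z-h_t)+t^{-2}\}.
\end{align*}
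Given a continuous function $F$, the state $S$ is tuned to
$B\subseteq Q$ at time $t$ if the set
$\{u\in B\mid(u,F(u))\in G_{t,S}\}$ has measure at least $t^{-2\gamma}$.
\end{definition}

The set $G_{t,S}$ does not depend on $F$. It can be regarded as the
prediction of the front made by $S$, and it is always thin.

\begin{lemma}
\label{lem:thin}
For every $u$, the set $\{z\mid(u,z)\in G_{t,S}\}$ has measure at most
$\eta_t:=h_t\bigl(1+\log_2(Ht^2)\bigr)$.
\end{lemma}

\begin{proof}
Let $z_1<\dots<z_l$ be elements of this set at mutual distances at least
$h_t$, and write $\mu=\mu_{t,S}$. Then $\mu(u,z_1)>t^{-2}$ and
$\mu(u,z_{i+1})>2\mu(u,z_i)$, while $\mu(u,z_l)\le H$. Hence
$l\le1+\log_2(Ht^2)$. This bounds the number of elements in each coset
of $h_t\Zed$, and integration over the cosets gives the claim.
\end{proof}

The next proof uses L\'evy's form of the Borel--Cantelli lemma
\cite[Theorem 12.15]{W91}: for events $E_t$ adapted to a filtration
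$(\F_t)$, with probability one, infinitely many $E_t$ occur if and only
if $\sum_t\Prob(E_t\mid\F_{t-1})=\infty$.

\begin{lemma}
\label{lem:tuned}
Fix a standard problem and a box $B\subseteq Q$. With probability one,
the following holds. If all but finitely many accepted samples are
close, then $S_{t-1}$ is tuned to $B$ at time $t$ for all but finitely
many of the times $t$ at which a sample over $B$ is accepted.
\end{lemma}

\begin{proof}
Condition on the run up to time $t-1$. Let $\beta_t$ be the probability
that $y_t$ is accepted and is not close. Let $\alpha_t$ be the
probability that $y_t$ is accepted, is close and lies over $B$, and that
$S_{t-1}$ is not tuned to $B$ at time $t$. If the state is tuned, then
$\alpha_t=0$.

Otherwise, put $\mu=\mu_{t,S_{t-1}}$ and consider
$\mu(u,F(u))-\mu(u,F(u)-h_t)$ for $u\in B$. This difference never
exceeds $h_t$. Outside a set of measure less than $t^{-2\gamma}$ it is at
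most $\mu(u,F(u)-h_t)+t^{-2}$. Since the density of $y_t$ lies in
$[1/H,1]$,
\[
\alpha_t\le\int_B\mu(u,F(u)-h_t)\,du+t^{-2}+h_tt^{-2\gamma}
\le H\beta_t+2t^{-1-\gamma}.
\]
Thus $\sum\beta_t<\infty$ implies $\sum\alpha_t<\infty$, and two
applications of L\'evy's lemma finish the proof.
\end{proof}

Let $V$ be the $n$-dimensional space of polynomials in $d$ variables of
degree less than $D$ in each variable. For
$\xi=(\xi_1,\ldots,\xi_n)\in Q^n$, let $\det(\xi)$ be the determinant of
the evaluation map $P\mapsto(P(\xi_i))_i$ on $V$, in the monomial basis.
We need a sublevel set estimate of a standard kind.

\begin{lemma}
\label{lem:det}
There is a constant $C_0$ such that, for all $\lambda>0$, the set of
$\xi\in Q^n$ with $|\det(\xi)|<\lambda$ has measure at most
$C_0\lambda^{1/D}$.
\end{lemma}

\begin{proof}
The determinant is a nonzero polynomial of degree less than $D$ in each
of its $dn$ variables. By Markov's inequality it suffices to show that
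$|R|^{-1/D}$ is integrable over the unit cube for every such polynomial
$R$, in any number of variables. Let $R$ have degree $e$ in its last
variable $s$, with leading coefficient $R_0$. Wherever $R_0\ne0$, we have
$R=R_0\prod_{i=1}^e(s-\zeta_i)$ with complex $\zeta_i$. For $e\ge1$ the
inequality of arithmetic and geometric means gives
\[
\int_0^1\prod_{i=1}^e|s-\zeta_i|^{-1/D}ds
\le\frac1e\sum_{i=1}^e\int_0^1|s-\zeta_i|^{-e/D}ds\le2D,
\]
and for $e=0$ the bound is trivial. The claim follows by induction on
the number of variables, applied to $R_0$.
\end{proof}

\begin{definition}[pattern]
Let $B_0,B_1,\ldots,B_q$ be pairwise disjoint compact subsets of $Q$,
where $B_0$ may be empty. A $T$-pattern for these sets consists of times
$t_1,\ldots,t_q\in[T,T^2]$, states $S^1,\ldots,S^q$, and disjoint sets
$I,J\subseteq\{1,\ldots,T^2\}$ with $|I|\le n_1$ and $|J|\le n_2$, such
that
\begin{enumerate}
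\item[(a)] $S^l$ is tuned to $B_l$ at time $t_l$, for $l=1,\ldots,q$;
\item[(b)] $y_j$ is close for all $j\in J$;
\item[(c)] every entry of $S^l$ is a sample $y_i$ with $i\in I$, or a
sample $y_j$ with $j\in J$ that lies over $B_0\cup\dots\cup B_{l-1}$.
\end{enumerate}
\end{definition}

The states of a pattern need not be visited by the run, so its
existence depends only on $F$ and the samples.

Let $\mathcal P$ be the space of polynomials in $d$ variables of degree
at most $D+2(n_2+qn)$ in each variable. Its admissible members include
a neighbourhood of $m+1-\sum_iu_i$, so they form a set of positive
Lebesgue measure.

\begin{lemma}
\label{lem:pattern}
Fix $B_0,\ldots,B_q$. For almost every admissible $F\in\mathcal P$, the
samples of the standard problem admit, with probability one, a
$T$-pattern for only finitely many powers of two $T$.
\end{lemma}

\begin{proof}
Draw $F\in\mathcal P$ with independent standard normal coefficients and,
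if it is admissible, draw the samples. We bound the probability that
$F$ is admissible and a $T$-pattern exists. Constants may depend on
$m$, $K$, the archiver and the sets $B_l$, but not on $T$.

\emph{Step 1: fixing the samples.} Fix the times $t_l$, the sets $I$ and
$J$, the control values of the states $S^l$, and the assignment of
indices to their slots. We integrate over $y_i\in Q\times[0,H]$ for
$i\in I$. For $j\in J$ we write $y_j=(u_j,F(u_j)-g_j)$ and integrate over
$(u_j,g_j)\in Q\times[0,h_j]$. Given an admissible $F$, the joint density
of these variables is at most one. By Fubini's theorem, the probability
of a pattern with the fixed data is at most
\begin{equation}
\label{fixed}
H^{|I|}\Bigl(\prod_{j\in J}h_j\Bigr)\sup\pi .
\end{equation}
The supremum is over all values of $y_i,u_j,g_j$ compatible with (c), and
$\pi$ is the probability of (a) for these values with respect to $F$
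alone. Admissibility is no longer required in $\pi$. Note that the
states still depend on $F$ through the values $F(u_j)$.

\emph{Step 2: passing to finitely many points.} Let
$\rho_l=t_l^{-2\gamma}$ and $\lambda_l=(\rho_l^n/(2C_0))^D$, and let $Z_l$
be the set of $\xi^l\in B_l^n$ with $|\det(\xi^l)|\ge\lambda_l$. Given
$\xi^l\in Z_l$, let $E_l$ be the event that
$(\xi^l_i,F(\xi^l_i))\in G_{t_l,S^l}$ for $i=1,\ldots,n$. If (a) holds,
then by Lemma~\ref{lem:det} the tuples $\xi^l\in Z_l$ for which $E_l$
holds have measure at least $\rho_l^n/2$. Each $Z_l$ has measure at most
one, so Markov's inequality and Fubini's theorem yield
\begin{equation}
\label{tuples}
\pi\le\Bigl(\prod_{l=1}^q\frac2{\rho_l^n}\Bigr)
\sup_{\xi^1\in Z_1,\ldots,\xi^q\in Z_q}\Prob(E_1\cap\dots\cap E_q).
\end{equation}

\emph{Step 3: exposing $F$.} Fix the tuples and an index $l$. Let $W$
consist of those $u_j$, $j\in J$, that lie in $B_0\cup\dots\cup B_{l-1}$,
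and of the points of $\xi^1,\ldots,\xi^{l-1}$. By (c), the values of $F$
on $W$ determine $S^1,\ldots,S^l$ and $E_1,\ldots,E_{l-1}$. Put
\[
\omega(u)=\prod_{w\in W}\|u-w\|_2^2 .
\]
Since $|W|\le n_2+qn$, we have $\omega V\subseteq\mathcal P$. The
coefficients of $\omega$ are bounded by a constant, and on $B_l$ it is
bounded below by a positive constant.

Let $\omega P$, with $P\in V$, be the orthogonal projection of $F$ onto
$\omega V$ in the space of coefficients. It is standard normal on
$\omega V$ and independent of $F-\omega P$. As $P\mapsto\omega P$ is
injective and has bounded norm, $P$ has a density bounded by a constant.

Now condition on $F-\omega P$. This fixes $F$ on $W$. The vector
$(F(\xi^l_i))_i$ is then an affine image of $P$, with determinant
$\det(\xi^l)\prod_i\omega(\xi^l_i)$, so its density is $O(1/\lambda_l)$.
By Lemma~\ref{lem:thin}, the conditional probability of $E_l$ is
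$O(\eta_{t_l}^n/\lambda_l)$. Therefore
\[
\Prob(E_1\cap\dots\cap E_l)\le
O(\eta_{t_l}^n/\lambda_l)\,\Prob(E_1\cap\dots\cap E_{l-1}).
\]
Together with (\ref{tuples}) this gives
\[
\pi=O\Bigl(\prod_{l=1}^q\bigl(\eta_{t_l}\rho_l^{-(D+1)}\bigr)^n\Bigr)
=O(T^{-qn/2}),
\]
because $\eta_tt^{2\gamma(D+1)}=O(t^{-1+\gamma(2D+3)}\log t)$ and
$\gamma(2D+3)\le1/3$.

\emph{Step 4: summation.} There are $O(T^{2q+2n_1})$ choices for the
times and for $I$. The sum of $\prod_{j\in J}h_j$ over all $J$ is at most
$(1+\sum_{j\le T^2}h_j)^{n_2}=O(T^{2\gamma n_2})$. Given these, the number
of control values and assignments is bounded. Summing (\ref{fixed}), we
obtain the bound
\[
O\bigl(T^{2(q+n_1+\gamma n_2)-qn/2}\bigr).
\]
The exponent is negative by (\ref{count}), so the bound is summable over
the powers of two. The Borel--Cantelli lemma and Fubini's theorem
complete the proof, as the normal distribution has the same null sets
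as Lebesgue measure.
\end{proof}

It remains to find patterns in every run that converges too quickly.

\begin{theorem}
\label{the:lower}
For almost every admissible $F\in\mathcal P$, the following event has
probability zero on the standard problem: $\A_t$ converges to a set of
at least $K$ points of $\Y^*$, and $\Delta_t\le t^{-1+\gamma}$ for all
large $t$.
\end{theorem}

\begin{proof}
There are only countably many closed boxes with rational corners and
finite unions of such boxes. We may therefore fix $F$ and discard a null
set of runs so that the conclusions of Lemmas~\ref{lem:tuned} and
\ref{lem:pattern} hold for all such sets, and so that all samples are
distinct. The probability that one of $y_1,\ldots,y_T$ has gap at most
$T^{-3/2}$ is at most $T^{-1/2}$. Hence we may also assume that this
happens for only finitely many powers of two $T$.

Suppose that a remaining run belongs to the event. Its limit has at
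most $k$ points, and their projections to $Q$ are distinct. Choose
pairwise disjoint closed rational boxes, one for each projection and a
neighbourhood of it in $Q$. Let $T$ be a sufficiently large power of two.
For all $t\ge T$, every entry of $\A_t$ lies over one of the boxes, and
every box has an entry over it. All these entries are close, because
$h_t$ is decreasing. By Lemma~\ref{lem:tuned}, after time $T$ a sample
over one of the boxes is accepted only in a state tuned to that box.

Since $h_{T^2}\le T^{-3/2}$, none of $y_1,\ldots,y_T$ occurs in
$\A_{T^2}$. Thus a sample is accepted over every box during $(T,T^2]$.
Let $B_1,\ldots,B_q$ be the first $q$ boxes for which this happens, and
let $t_1<\dots<t_q$ be the times of their first acceptances after $T$.
Let $B_0$ be the union of the other boxes, and put $S^l=S_{t_l-1}$. Let
$I$ index the entries of $\A_T$ over $B_1\cup\dots\cup B_q$, and let $J$
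index all other entries of $S^1,\ldots,S^q$. Then (a) and (b) hold. An
entry of $S^l$ over $B_l\cup\dots\cup B_q$ was already present at time
$T$, which gives (c).

At any time $t\ge T$ at least $K-q$ entries lie over $B_0$, so at most
$k-K+q=n_1$ lie over $B_1\cup\dots\cup B_q$. Hence $|I|\le n_1$. The
entries of $S^1,\ldots,S^q$ over $B_0$ all belong to $\A_T$, so
$|J|\le k+qn_1=n_2$.

We have found a $T$-pattern for every large power of two $T$, each time
for one of finitely many tuples $(B_0,\ldots,B_q)$. This contradicts
Lemma~\ref{lem:pattern}.
\end{proof}

\section{Matching archiving schemes}

We now give two archivers, one for each term of (\ref{phi}). Fix any $K$
distinct points $w_1,\ldots,w_K\in[0,1)^d$, called \emph{sites}. Both
archivers will converge to
\[
\A_\infty=\{(w_i,F(w_i))\mid 1\le i\le K\}.
\]

In this section $D\ge2(m+1)$ is a free integer parameter, $n=D^d$, and
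$V$ is defined as before. Let $\xi_1,\ldots,\xi_n$ be the points of the
grid $\{0,1/D,\ldots,(D-1)/D\}^d$. Implied constants may depend on the
archiver and the problem. \emph{Epoch} $j$ consists of the times
$T<t\le2T$, where $T=2^j$, and has the parameters
\[
r=T^{-1/D},\qquad a=T^{-1+m/D},\qquad b=T^{-1+(m+1)/D}.
\]
We write $a_j$ and $b_j$ when the epoch matters. The epoch is cut into
$j^3$ \emph{blocks} of $\lfloor T/j^3\rfloor$ iterations. Nothing is done
in the remaining iterations, or in the finitely many epochs that are
too short for the schedules below.

The \emph{window} of a site $w$ is $w+r[0,1]^d$. It is contained in the
previous window and, for large $j$, in $Q$. Its \emph{nodes} are the
points $w+r\xi_i$, and its \emph{patches} are the cubes
$w+r(\xi_i+[0,\kappa]^d)$, with $\kappa$ as in the next lemma. The window
is also cut along the first coordinate into $2^{\lfloor j/D\rfloor}$
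disjoint \emph{slabs} of equal width.

\begin{lemma}
\label{lem:interp}
There are $\kappa\in(0,1/D)$ and $\Lambda$, depending only on $D$ and $d$,
with the following properties. Interpolation in $V$ at one point from
each patch of a window is uniquely solvable. If $P\in V$ and
$|F-P|\le e$ at such points, then $|F-P|\le\Lambda e+O(1/T)$ on the
window, and $F-P$ varies by at most $e/4+O(1/T)$ on every subcube of the
window of side at most $\kappa r$.
\end{lemma}

\begin{proof}
Rescale the window to the unit cube, which leaves $V$ invariant.
Evaluation at the grid points $\xi_i$ is an isomorphism from $V$ to
$\Real^n$. It remains one, with uniformly bounded inverse, under
sufficiently small displacements of the points. Hence there is a
$\Lambda$ such that, for all small $\kappa$, a member of $V$ bounded by
one at a point of each patch is bounded by $\Lambda$ on the cube and is
$\Lambda$-Lipschitz there in the maximum norm. Take
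$\kappa\le1/(4\Lambda)$. The Taylor polynomial $\hat F$ of $F$ at $w$ of
total degree $D-1$ lies in $V$ and has error $O(r^D)=O(1/T)$ on the
window. Applying the above to $\hat F-P$ proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:hit}
On a regular problem, with probability one, every block of every
sufficiently late epoch contains, for each site, a sample of gap at
most $a$ over each patch and a sample of gap at most $b/2$ over each
slab.
\end{lemma}

\begin{proof}
Each of these $O(T^{1/D})$ regions of $\Y$ has volume
$\Omega(T^{-1+1/D})$. The probability that some block of epoch $j$ misses
one of them is thus at most
$O(j^3T^{1/D})\exp(-\Omega(T^{1/D}/j^3))$, which is summable in $j$.
\end{proof}

In the next two proofs we fix a run with this property and take $j$
large. The first archiver obtains its description of the front by
interpolating its own entries.

\begin{theorem}
\label{the:interp}
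If $2D^d\le k/K$, there is a deterministic archiver of size $k$ that, on
every regular problem and with probability one, converges to
$\A_\infty$ with $\Delta_t=O(t^{-1+m/D})$.
\end{theorem}

\begin{proof}
Each site has $n$ old and $n$ new slots and is treated separately. When
an epoch begins, the contents of the new slots replace those of the old
ones, and the new slots are emptied. Let $P\in V$ interpolate the old
entries, with $P=0$ if one of them is missing. The \emph{residual} of
$(u,z)$ is $z-P(u)$. In block $l=0,1,\ldots$, a sample over patch $i$ is
put into new slot $i$ if its residual is at least $-2^la$ and exceeds
that of the present occupant, if there is one.

Let $E$ be the maximum of $|F-P|$ on the current window. All gaps are at
most $H$, so Lemma~\ref{lem:interp} for the previous epoch gives
$E=O(1)$. As $2^ja\to\infty$, the least $l\ge0$ with $2^la\ge E+a$ is at
most $j$. Block $l$ contains a sample $y^*$ over patch $i$ of gap at most
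$a$, and its residual is at least $-E-a$. So slot $i$ is filled by the
end of this block. All its occupants have residual at least $-2(E+a)$,
and hence gap at most $3E+2a$. The last occupant has a residual at least
that of $y^*$, so its gap is at most $a$ plus the variation of $F-P$ on
the patch.

Let $e_j$ be the largest gap in the new slots at the end of epoch $j$.
Lemma~\ref{lem:interp} for epoch $j-1$ now yields
\[
e_j\le e_{j-1}/4+2a_j,\qquad E\le\Lambda e_{j-1}+O(1/T).
\]
Since $a_{j-1}\le2a_j$, it follows that $e_j=O(a_j)$ and $E=O(a_j)$. Thus
all entries held during epoch $j$ have gap $O(a_j)$. They lie over
windows that shrink to the sites, and the old slots are never empty.
\end{proof}

If $k/K$ is small, some site has too few entries for this approach. The
second archiver instead stores descriptions of the front in the
positions of its entries.

\begin{theorem}
\label{the:code}
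If $24D^m\le k-K+\sqrt k$, there is a deterministic archiver of size $k$
with two control bits that, on every regular problem and with
probability one, converges to $\A_\infty$ with
$\Delta_t=O(t^{-1+(m+1)/D})$.
\end{theorem}

\begin{proof}
\emph{Registers.} Assign $k-K+1$ slots to $w_1$ and one slot to each
other site. A \emph{register} is a group of $L=2D^m$ slots. We need four
\emph{work registers}. A site to which one of their slots is assigned
is a \emph{work site}, and for each work site $w$ we need two \emph{key
registers} $R_{w,0}$ and $R_{w,1}$. All registers are disjoint. By
assumption, $k-K\ge6L$ or $\sqrt k\ge6L$. In the first case we take six
registers at $w_1$. In the second case there are at most $4L$ work sites
for any choice of work registers, and $4L+8L^2\le k$ slots suffice.

The \emph{symbol} of a slot written in epoch $j$ is the number of the
slab, in the window of its site in that epoch, over which its entry
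lies. A register then holds $2Dn\lfloor j/D\rfloor\ge n(j+2)$ bits, which
encode $n$ integers of absolute value at most $T$. Relative to a site,
integers $p_1,\ldots,p_n$ represent the polynomial $P\in V$ that has the
value $p_ia$ at node $i$. Undefined symbols and integers out of range
are replaced by zero. This will matter in only finitely many epochs.

\emph{Writing.} Writing a symbol to a slot takes two blocks and uses a
polynomial $P$, called the \emph{key}. In the first block, every sample
over the required slab with $z\ge P(u)-b$ replaces the entry. One control
bit records whether this has happened. If it has not, then in the
second block every sample over the slab replaces the entry.

By Lemma~\ref{lem:hit}, the slot receives the correct symbol whatever
the key is. Call the key \emph{valid} if $|F-P|\le b/2$ on the window of
the slot's site. With a valid key the first block succeeds, again by
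Lemma~\ref{lem:hit}, and every accepted sample has gap at most $3b/2$.

In epoch $j$, a work slot at site $w$ is always written with the key
stored in $R_{w,(j-1)\bmod2}$, decoded with the parameters of epoch
$j-1$. That register is not changed during epoch $j$. Three work
registers hold integer vectors $p$, $c$ and $\bar p$. The fourth is a
buffer: an assignment is carried out by writing its result to the
buffer and then copying it to its target. In this way any function of
$p$, $c$, $\bar p$ and the second control bit $\chi$ can be assigned
within a fixed number of blocks.

\begin{algorithm}[t]
\caption{$\learn(w)$ in epoch $j$, where $P$ is the polynomial
represented by $p$ at $w$}
\label{learn}
\begin{algorithmic}[1]
\STATE $p\leftarrow0$
\FOR{round $1,\ldots,j$}
\FOR{$i=1,\ldots,n$}
\STATE $c_i\leftarrow-T$
\FOR{$s=j,j-1,\ldots,0$}
\STATE Observe one block. Set $\chi\leftarrow1$ if it contains a sample
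over patch $i$ of $w$ with $z\ge P(u)+(c_i+2^s)a$, and $\chi\leftarrow0$
otherwise
\STATE $c_i\leftarrow c_i+2^s\chi$
\ENDFOR
\ENDFOR
\STATE $p\leftarrow p+c$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Learning.} We claim that Algorithm~\ref{learn} ends with
$|F-P|=O(a)$ on the window of $w$. Note that it stores no sample in
line~6. At the start of a round, let $\varphi=F-P$, and let $e$ be the
maximum of $|\varphi|$ on the nodes. Suppose that $e\le H$, as is true
initially. Then $|\varphi|\le\Lambda H+1<Ta$ on the window. Before step
$s$ of the inner loop we have
\[
c_ia\le\max\varphi,\qquad(c_i+2^{s+1})a>\min\varphi-a,
\]
where the extrema are taken over patch $i$. Indeed, both inequalities
hold for $s=j$. If $\chi=1$, the observed sample shows that
$(c_i+2^s)a\le\max\varphi$. If $\chi=0$, the sample of gap at most $a$
from Lemma~\ref{lem:hit} shows that $(c_i+2^s)a>\min\varphi-a$.

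After the loop, therefore, $\min\varphi-2a<c_ia\le\max\varphi$. By
Lemma~\ref{lem:interp}, the round replaces $e$ by at most
$e/4+O(1/T)+2a\le e/4+3a$. In particular $e\le H$ is maintained, and no
integer leaves its range, since $|c_i|\le T$ and $|p_i|\le2H/a\le T$.
After $j$ rounds, $e\le4^{-j}H+4a\le5a$, and Lemma~\ref{lem:interp}
proves the claim.

\emph{Schedule.} Epoch $j$ has three stages.
\begin{enumerate}
\item Write the symbol zero to all work slots.
\item For each work site $w$, run $\learn(w)$ and set
$\bar p\leftarrow p$. Then copy $\bar p$ to $R_{w,j\bmod2}$, one slot at a
time. Before writing to a slot, run $\learn$ for the site of that slot,
and use the resulting $P$ as the key.
\item For each slot outside the registers, run $\learn$ for its site and
write the symbol zero to it, with the resulting $P$ as the key.
\end{enumerate}
This takes $O(j^2)$ blocks and so fits into the epoch. The sequence of
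operations does not depend on the samples, so all loop counters are
functions of $t$. The rule is thus an archiver with two control bits.

The symbols are correct regardless of the keys. Hence there is a $j_0$
such that all calls of $\learn$ in epochs $j\ge j_0$ have error $O(a_j)$.
Since $a_{j-1}/b_j\to0$ and the windows are nested, all keys are valid
in all sufficiently late epochs. Every slot is rewritten at least once
in any two consecutive epochs. For large $j$, all entries held during
epoch $j$ therefore have gap at most $3b_{j-2}/2=O(b_j)$, and each lies
over the window of its site in epoch $j-2$. This proves the theorem.
\end{proof}

The main result follows by combining the three theorems.

\begin{theorem}
\label{the:main}
For all $m\ge2$ and $1\le K\le k$, with $\Phi$ as in (\ref{phi}),
\[
\frac1{210\,\Phi}\le\gamma^*(k,K)\le\frac{10(m+1)}{\Phi}.
\]
The lower bound holds already for standard problems with polynomial
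objective functions. The upper bound is attained by a deterministic
archiver that converges to $\A_\infty$, for any prescribed sites.
\end{theorem}

\begin{proof}
The value of $\gamma$ in Section~\ref{sec:lower} is at least
$1/(210\Phi)$. If $\Delta_t=O(t^{-1+\gamma'})$ with $\gamma'<\gamma$, then
$\Delta_t\le t^{-1+\gamma}$ for large $t$. So the lower bound follows from
Theorem~\ref{the:lower}.

If $\Phi\ge10(m+1)$, let $D=\lfloor\Phi/5\rfloor$. Then $D\ge2(m+1)$ and
$D\ge\Phi/10$, while $2D^d\le\Phi^d$ and $24D^m\le\Phi^m$. Depending on
which term attains the maximum in (\ref{phi}), Theorem~\ref{the:interp}
or Theorem~\ref{the:code} applies and gives the upper bound.

If $\Phi<10(m+1)$, the asserted bound exceeds one, and only convergence
has to be shown. For each site $w$, keep a sample that maximizes
$z-4d\|u-w\|_\infty$. As $F$ is $2d$-Lipschitz in the maximum norm, this
score has the unique maximizer $(w,F(w))$ on the compact set $\Y$. The
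samples are dense in $\Y$ with probability one, so the kept sample
converges to that point.
\end{proof}

Finally we translate the result into approximation quality. A grid of
cell size $s$ has at most $(1/s+2)^d$ nondominated boxes on a regular
problem, since each column contains at most one. The guarantee of
\cite{L07} thus corresponds to $\e=O(k^{-1/d})$. The following proof also
shows that no $k$ points achieve a smaller order.

\begin{corollary}
Fix $m\ge2$ and $C\ge4d$. Consider the archivers of size $k$ that, on
every regular problem and with probability one, converge to an
$\e$-Pareto set with $\e=Ck^{-1/d}$. The infimum of the $\gamma$ for which
one of them also guarantees $\Delta_t=O(t^{-1+\gamma})$ with probability
one is $\Theta(k^{-1/m})$. If the limit must in addition have $k$
distinct points, the infimum is $\Theta(k^{-1/(2m)})$.
\end{corollary}

\begin{proof}
Suppose that $u_i+\e\ge w_i$ for all $i$ and that $F(u)+\e\ge F(w)$. For
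any $i$ with $u_i>w_i$, the mean value theorem gives
\[
-\e\le F(u)-F(w)\le2(d-1)\e-(u_i-w_i)/2 .
\]
Hence $\|u-w\|_\infty\le4d\e$, and an $\e$-Pareto set has at least
$(8d\e)^{-d}=k/(8dC)^d$ points. The lower bounds follow from
Theorem~\ref{the:main} with $K=\lceil k/(8dC)^d\rceil$ and with $K=k$.

Conversely, cut $Q$ into $\lfloor K^{1/d}\rfloor^d$ equal cubes and
include their centres among the sites. Then $\A_\infty$ is an
$\e'$-Pareto set with $\e'=d/\lfloor K^{1/d}\rfloor\le2dK^{-1/d}$, and
$\e'\le\e$ if $K\ge k/2$. The upper bounds follow with
$K=\lceil k/2\rceil$ and with $K=k$.
\end{proof}

\section{Conclusions}

On smooth continuous fronts, no archiver of fixed size in our model can
guarantee a rate within a subpolynomial factor of the best sample. The
loss in the exponent has been determined up to a factor $O(m)$, for
every archive size and every required number of limit points. For two
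objectives it is of order $1/k$ if one limit point is enough, of order
$k^{-1/2}$ if the front is to be approximated with $\e=O(1/k)$, and of
order $k^{-1/4}$ if all slots must converge to different points.

The lower bound concerns the worst entry of the archive at all late
times. It does not cover methods that keep inaccurate points in a
separate workspace, use real-valued registers, inspect decision
vectors, or adapt the sampling distribution. The matching archivers
are meant to show that the bound is sharp in order, and they are not
practical proposals. They use the iteration counter and may replace an
entry by a worse one. Whether the same exponents can be reached by a
time-homogeneous rule that never lets the archive deteriorate, as
intended in \cite{L07}, remains open.

\end{document}
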